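# A short convergence proof for the inexact hybrid generalized proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter proved that their inexact Bregman proximal method converges to a solution of a solvable maximal monotone variational inequality in $R^n$, provided that some solution is interior to the feasible set or that the operator is paramonotone. Their setting requires a boundary coercive Bregman function, regularization parameters bounded away from zero, and an operator whose domain meets the interior of the feasible set. We give a short, self-contained proof of this theorem under the same assumptions. The main step tests the basic inequality of the method at one point of a simplex with vertices in the domain of the operator. It replaces the case analysis, the reduced operator and the local boundedness theorem of the original argument.

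*Key words.* Proximal point method, Bregman distance, variational inequality, paramonotone operator.

## 1. Introduction

The subject of this paper is the convergence theorem for the hybrid generalized proximal point algorithm of Solodov and Svaiter (2000, Theorem 3.2). Our aim is to prove it in full, using only the definitions and compactness in $R^n$.

Let $C\subset R^n$ be closed and convex, and let $T$ be a point-to-set operator on $R^n$. The *variational inequality problem* VIP$(T,C)$ asks for a point $s$ and a vector $v_s$ with

$$s\in C,\qquad v_s\in T(s),\qquad \langle v_s,x-s\rangle\ge 0\quad\forall x\in C. \tag{1}$$

We always take $T$ to be *maximal monotone*. In terms of the graph $G(T)$, this means that

$$(x,v)\in G(T)\iff \langle v-w,x-a\rangle\ge0\quad\forall (a,w)\in G(T). \tag{2}$$

The proximal point method goes back to Martinet (1970) and Rockafellar (1976). In its generalized form (Censor and Zenios 1992, Chen and Teboulle 1993, Eckstein 1993), the quadratic regularization is replaced by a Bregman distance, which can also keep the iterates interior to $C$. When all solutions lie on the boundary of $C$, it becomes difficult to show that an accumulation point is a solution. Burachik and Iusem (1998) handled this by assuming $T$ to be both paramonotone and pseudomonotone. Solodov and Svaiter (2000) removed pseudomonotonicity and allowed relative errors in the subproblems.

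Among later works, Bùi and Combettes (2021) treat a Bregman splitting method when an interior solution exists. Laude (2026) extends the interior case of the Solodov–Svaiter theorem to Legendre functions along the original lines, and gives ergodic results without interiority. Burachik and Dutta (2010) avoid paramonotonicity for a different family of methods. We know of no proof of the full theorem simpler than the original one, so we take that proof as the point of comparison.

The difficulty is that the operator values $v^k\in T(y^k)$ produced by the method are not known to be bounded. Solodov and Svaiter introduce a set $\tilde X$, which depends on the generated sequence, and distinguish two cases according to whether it meets the interior of $C$. If it does, they extend the interior analysis to $\tilde X$. If it does not, they project $T$ onto the subspace parallel to its domain and show that the projected values still belong to $T$. They then apply the local boundedness theorem of Rockafellar (1969) to the reduced maximal monotone operator, at a relative interior point of the domain.

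We work instead with the affine functions $g_k(a)=\langle v^k,y^k-a\rangle$ and two observations about them. At each point of the domain of $T$, monotonicity bounds $g_k$ from below. At each point of $C$, a telescoping sum gives $g_k\le1$ for infinitely many $k$. Now take a simplex with vertices in the domain, and a point of $C$ that is a combination of these vertices with positive weights. The two observations bound $g_k$ at every vertex along a subsequence, and this is enough to pass to the limit. None of the constructions in the preceding paragraph is needed, nor is any structure theorem for monotone operators. The proof uses three short lemmas in place of the eleven auxiliary statements of the original.

Several ingredients are not ours. The basic inequality (7), the two arguments that identify the limit as a solution, and the concluding monotonicity argument are those of Solodov and Svaiter. Lemma 2.2 is a variant of their Theorem 2.4, with their segment and midpoint estimates merged into one line. Telescoping at an arbitrary feasible point is standard in ergodic estimates (e.g., Nemirovski 2004). The principle that an upper bound on $g_k$ at an interior point of the domain controls $v^k$ is the quasiboundedness of Browder and Hess (1972), and it also underlies Lemma 4.5 of Solodov and Svaiter, the closest predecessor of our Lemma 4.2. Our contribution is to combine the last two ideas on a simplex, which removes the machinery described above.

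Section 2 contains the one fact about Bregman distances that we need. Section 3 states the method and the theorem, and §4 gives the proof.

We write $\operatorname{int}(A)$, $\operatorname{bdry}(A)$ and $\bar A$ for the interior, boundary and closure of a set $A$. The domain of $T$ is $\operatorname{Dom}(T)=\{x\mid T(x)\ne\emptyset\}$, and $X^*$ is the set of points $s$ that satisfy (1) for some $v_s$.

## 2. Bregman functions and distances

Let $S\subset R^n$ be open and convex, and let $f:\bar S\to R$ be convex and differentiable on $S$. The *Bregman distance* (Bregman 1967) is

$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in\bar S,\ y\in S.$$

The function $D_f(\cdot,y)$ is convex and nonnegative, and it vanishes at $y$.

**Definition 2.1.** The function $f$ is a *Bregman function with zone* $S$ when:

- **(B1)** $f$ is continuous and strictly convex on $\bar S$;
- **(B2)** $\nabla f$ is continuous on $S$;
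- **(B3)** $\{y\in S\mid D_f(x,y)\le\alpha\}$ is bounded for all $x\in\bar S$ and $\alpha\in R$;
- **(B4)** $D_f(y,y^k)\to0$ whenever $y^k\in S$ and $y^k\to y$.

As in Solodov and Svaiter (2000), convergence consistency is not part of the definition. The following lemma supplies it.

**Lemma 2.2.** *Let $f$ be a Bregman function with zone $S$. If $\{z^k\}\subset S$ is bounded, $\{u^k\}\subset\bar S$ and $D_f(u^k,z^k)\to0$, then $u^k-z^k\to0$.*

*Proof.* Fix $\varepsilon>0$ and let $\rho=\sup_k\|z^k\|$. By (B1), the function

$$J(p,z)=f(p)+f(z)-2f\big(\tfrac{p+z}2\big)$$

is continuous and positive on the compact set $\{(p,z)\in\bar S\times\bar S\mid \|z\|\le\rho,\ \|p-z\|=\varepsilon\}$. Hence $J\ge\delta$ on that set for some $\delta>0$.

Suppose that $\|u^k-z^k\|\ge\varepsilon$, and let $p$ be the point of the segment $[z^k,u^k]$ at distance $\varepsilon$ from $z^k$. Since $D_f(\cdot,z^k)$ is convex, nonnegative and zero at $z^k$,

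$$D_f(u^k,z^k)\ \ge\ D_f(p,z^k)\ \ge\ D_f(p,z^k)-2D_f\big(\tfrac{p+z^k}{2},z^k\big)\ =\ J(p,z^k)\ \ge\ \delta .$$

This can happen for only finitely many $k$. □

## 3. The inexact method and its convergence theorem

The standing assumptions are those of Solodov and Svaiter (2000, §3). The operator $T$ is maximal monotone,

$$\operatorname{Dom}(T)\cap\operatorname{int}(C)\ne\emptyset,$$

and $f$ is a Bregman function with zone $\operatorname{int}(C)$ that has the following two properties.

**H1.** For all $x\in\operatorname{int}(C)$ and $c>0$, the inclusion $0\in cT(\cdot)+\nabla f(\cdot)-\nabla f(x)$ is solvable.

**H2** (boundary coerciveness). If $x,z^k\in\operatorname{int}(C)$ and $z^k\to z\in\operatorname{bdry}(C)$, then $\langle\nabla f(z^k),z^k-x\rangle\to+\infty$.

**Algorithm 1** (Solodov and Svaiter 2000). Fix $c>0$, $\sigma\in[0,1)$ and $x^0\in\operatorname{int}(C)$. For $k=0,1,\dots$, pick $c_k\ge c$ and find $y^k$, $v^k$ and $x^{k+1}$ such that

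$$y^k\in C,\qquad v^k\in T(y^k),\qquad x^{k+1}\in\operatorname{int}(C), \tag{3}$$

$$c_kv^k=\nabla f(x^k)-\nabla f(x^{k+1}), \tag{4}$$

$$D_f(y^k,x^{k+1})\le\sigma^2D_f(y^k,x^k). \tag{5}$$

Each step can be carried out, because the exact solution provided by H1 satisfies (3)–(5) with $y^k=x^{k+1}$. Assumption H1 plays no further role.

The operator $T$ is called *paramonotone* (Bruck 1975, Iusem 1998) if, for $(x,u),(y,v)\in G(T)$, the equality $\langle u-v,x-y\rangle=0$ forces $u\in T(y)$ and $v\in T(x)$.

**Theorem 3.1** (Solodov and Svaiter 2000, Theorem 3.2). *Under the standing assumptions, let $X^*\neq\emptyset$ and let at least one of the following hold:*

*(i) $X^*\cap\operatorname{int}(C)\ne\emptyset$;*

*(ii) $T$ is paramonotone.*

*Then every sequence $\{x^k\}$ generated by Algorithm 1 converges to a point of $X^*$.*

## 4. Convergence analysis

Throughout this section $X^*\ne\emptyset$, and the sequences satisfy (3)–(5). Define the affine functions

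$$g_k(a)=\langle v^k,y^k-a\rangle,\qquad a\in R^n.$$

Monotonicity of $T$ gives

$$g_k(a)\ge\langle w,y^k-a\rangle\qquad\forall(a,w)\in G(T). \tag{6}$$

By (4), the function $a\mapsto D_f(a,x^k)-D_f(a,x^{k+1})$ is affine on $C$ with slope $-c_kv^k$. By (5), its value at $y^k$ is at least $(1-\sigma^2)D_f(y^k,x^k)$. Therefore

$$c_kg_k(a)+(1-\sigma^2)D_f(y^k,x^k)\le D_f(a,x^k)-D_f(a,x^{k+1})\qquad\forall a\in C. \tag{7}$$

Summing, we obtain for every $N$

$$\sum_{k=0}^N\Big[c_kg_k(a)+(1-\sigma^2)D_f(y^k,x^k)\Big]\le D_f(a,x^0)\qquad\forall a\in C. \tag{8}$$

**Lemma 4.1.**

*(a) For each $s\in X^*$, the sequence $\{D_f(s,x^k)\}$ is nonincreasing, $g_k(s)\ge0$, and $g_k(s)\to0$.*

*(b) The sequences $\{x^k\}$ and $\{y^k\}$ are bounded, $y^k-x^k\to0$, and $y^k-x^{k+1}\to0$.*

*(c) For each $a\in C$, we have $g_k(a)\le1$ for infinitely many $k$.*

*Proof.* Let $s\in X^*$. By (6) and (1), $g_k(s)\ge\langle v_s,y^k-s\rangle\ge0$. So (7) shows that $\{D_f(s,x^k)\}$ is nonincreasing, and (8) shows that $c_kg_k(s)\to0$ and $D_f(y^k,x^k)\to0$. Since $c_k\ge c$, this proves (a).

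By (B3), $\{x^k\}$ is bounded, and by (5), $D_f(y^k,x^{k+1})\to0$. Lemma 2.2 now gives (b).

If (c) failed at some $a\in C$, the left side of (8) would tend to $+\infty$, because $\sum c_k=\infty$. □

The next lemma is the main step. It produces a limit point in the graph of $T$ without any bound on $\{v^k\}$.

**Lemma 4.2.** *There exist $(\bar x,\bar v)\in G(T)$ and an infinite index set $K$ such that, as $k\to\infty$ in $K$,*

$$y^k\to\bar x\qquad\text{and}\qquad g_k(a)\to\langle\bar v,\bar x-a\rangle\quad\forall a\in\operatorname{Dom}(T).$$

*Proof.* Take $a_0\in\operatorname{Dom}(T)\cap\operatorname{int}(C)$. Choose $a_1,\dots,a_m\in\operatorname{Dom}(T)$, $m\ge0$, so that the vectors $d_i=a_i-a_0$ form a basis of the linear span of $\operatorname{Dom}(T)-a_0$. Fix $t>0$ so small that $mt<1$ and

$$b=a_0+t(d_1+\dots+d_m)\in C.$$

Since $g_k$ is affine,

$$g_k(b)=(1-mt)\,g_k(a_0)+t\,g_k(a_1)+\dots+t\,g_k(a_m). \tag{9}$$

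By Lemma 4.1(c), $g_k(b)\le1$ on an infinite index set $K$. Each sequence $\{g_k(a_i)\}$ is bounded below, by (6) and the boundedness of $\{y^k\}$. All the weights in (9) are positive, so each of these sequences is also bounded above on $K$. Hence the differences $g_k(a_0)-g_k(a_i)=\langle v^k,d_i\rangle$ are bounded on $K$.

Shrink $K$ so that $y^k$ converges to some $\bar x$ and each $\langle v^k,d_i\rangle$ converges. As the $d_i$ are linearly independent, there is a vector $\bar v$ with $\langle v^k,d_i\rangle\to\langle\bar v,d_i\rangle$ for all $i$. For $a\in\operatorname{Dom}(T)$, the vectors $y^k-a$ lie in the span of the $d_i$, and their coordinates in this basis converge to those of $\bar x-a$. Thus $g_k(a)\to\langle\bar v,\bar x-a\rangle$.

Passing to the limit in (6) gives $\langle\bar v-w,\bar x-a\rangle\ge0$ for all $(a,w)\in G(T)$. By (2), $\bar v\in T(\bar x)$. □

*Proof of Theorem 3.1.* Take $\bar x$, $\bar v$ and $K$ from Lemma 4.2. Then $\bar x\in C$, and by Lemma 4.1(b) both $x^k$ and $x^{k+1}$ tend to $\bar x$ along $K$. We first show that $\bar x\in X^*$.

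In case (i), take $s\in X^*\cap\operatorname{int}(C)$. By Lemma 4.1(a) and the continuity of $f$, the numbers

$$\langle\nabla f(x^k),x^k-s\rangle=D_f(s,x^k)+f(x^k)-f(s)$$

are bounded on $K$. So H2 forces $\bar x\in\operatorname{int}(C)$. Then (4), (B2) and $c_k\ge c$ give $v^k\to0$ along $K$. Passing to the limit in (6) and using (2), we get $0\in T(\bar x)$. Hence $\bar x\in X^*$.

In case (ii), take $s$ and $v_s$ as in (1). Using (1), monotonicity, Lemma 4.2 and Lemma 4.1(a), in this order, we have

$$0\le\langle v_s,\bar x-s\rangle\le\langle\bar v,\bar x-s\rangle=\lim_{k\in K}g_k(s)=0.$$

Both inner products therefore vanish, and paramonotonicity gives $v_s\in T(\bar x)$. Moreover, $\langle v_s,x-\bar x\rangle=\langle v_s,x-s\rangle\ge0$ for all $x\in C$. Hence $\bar x\in X^*$.

In either case, $\{D_f(\bar x,x^k)\}$ is nonincreasing by Lemma 4.1(a), and it tends to zero along $K$ by (B4). So the whole sequence tends to zero, and Lemma 2.2 with $u^k=\bar x$ yields $x^k\to\bar x$. □

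This completes the proof. Unlike the original argument, it never reduces case (ii) to the interior analysis, and this has a further consequence.

**Remark 4.3.** *In case (ii), the conclusion holds for any sequences satisfying (3)–(5) with $c_k>0$ and $\sum c_k=\infty$, and H1 and H2 are not required.*

Indeed, H2 was not used in case (ii), and the bound $c_k\ge c$ served only to ensure $\sum c_k=\infty$ and $g_k(s)\to0$. It is enough to have the latter limit along $K$, for one $s\in X^*$. Let $b$ be as in (9). For each integer $j\ge1$, add (8) at $b$ to $j$ times (8) at $s$. As in Lemma 4.1(c), it follows that $g_k(b)+jg_k(s)\le1$ for infinitely many $k$. Choose $k_1<k_2<\cdots$ with $k_j$ such an index. By (6) and (9), $g_k(b)\ge-B$ for some constant $B$, so

$$g_{k_j}(b)\le1,\qquad 0\le g_{k_j}(s)\le(1+B)/j .$$

Starting from $K=\{k_j\}$ in the proof of Lemma 4.2, the rest of the argument is unchanged.
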